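# The Cost of a Bottleneck: Robust Coding with Principal Manifolds of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal manifold can be read as a code: data in $\mathbb R^d$ are described by $D<d$ latent coordinates, and the reconstruction has to survive Gaussian noise on these coordinates. We ask how far the best such code, among all measurable encoders and decoders, stays from Shannon's limit. For uniform data and small noise, a stack of flat sheets of codimension $k=d-D$ loses at most $\frac12\log k+1$ nats.

We prove two converses. (1) Every code loses at least $\log(k/\sqrt d)-6$ nats. The optimal loss at any fixed compression ratio is therefore $\frac12\log d+O(1)$, and flat sheets attain it. (2) Every code loses at least an absolute constant, even if only one of arbitrarily many dimensions is removed. Both bounds hold at every noise level for uniform data, and at high resolution for general densities. They also apply to variational autoencoders with a fixed encoder covariance.

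**Keywords:** Principal Manifolds, Robust Coding, Quantization, Joint Source-Channel Coding, Variational Autoencoders

## 1. Introduction

Without restrictions, describing data by fewer coordinates is trivial, since a space-filling curve reconstructs everything. Smola et al. (2001) exclude such solutions by regularization. In their section 6.2 they also offer a reason for doing so. If the latent variable passes through a noisy channel, a Taylor expansion turns the effect of the noise into a smoothness penalty.

That argument presupposes a smooth decoder. It leaves open whether an irregular code could do better than any smooth manifold. Two questions arise.

- *Can anything beat flat sheets?* One may send $D$ coordinates linearly and quantize the remaining $k$. The loss against Shannon's bound is then that of a $k$-dimensional quantizer. A crumpled manifold might spread the quantization error over all $d$ directions and avoid this loss.

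- *Does a narrow bottleneck become free in high dimension?* For $D=d$ and uniform data the loss vanishes with the noise. One might expect $D=d-1$ to be almost as good when $d$ is large.

We show that at any fixed ratio $D/d<1$ nothing beats flat sheets by more than a bounded number of nats, and that the answer to the second question is no.

Section 2 states the results. Section 3 introduces a smoothed coding cost and an inequality for two noisy copies of a codeword. Section 4 shows that the cost cannot be nearly constant, with two estimates deferred to Appendix A. Section 5 derives the bounds, and section 6 compares them with earlier work.

## 2. The Robust Quantization Functional

Let $1\le D<d$ and $k=d-D$, and let $X$ be a random vector in $\mathbb R^d$. A *code* consists of measurable maps $g:\mathbb R^d\to\mathbb R^D$ and $f:\mathbb R^D\to\mathbb R^d$. Its error is

$$R=\mathbb E\|X-f(Y)\|^2,\qquad Y=g(X)+\sigma\xi, \tag{1}$$

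where $\xi$ is standard Gaussian and independent of $X$. For $D=1$ and the nearest-point encoder, this is functional (38) of Smola et al. (2001) with squared loss and Gaussian noise. Logarithms are natural.

If $X$ is uniform on a set of volume $v$, the bound of Shannon (1959) on the mutual information reads

$$I(X;Y)\ge\log v-\frac d2\log\frac{2\pi eR}{d}.$$

The *loss* of a code is the slack in this inequality.

**Example 1 (Vector Quantization)** *The best $N$-point quantizer for the uniform law on $[0,1]^k$ has error $(kG_k+o(1))N^{-2/k}$, where $G_1=1/12$ and*

$$G_k\le\frac{\Gamma(1+2/k)\,\Gamma(1+k/2)^{2/k}}{\pi k}$$

*(Zador, 1982). By Stirling's formula, its asymptotic loss satisfies $\frac k2\log(2\pi eG_k)\le\frac12\log k+1$.*

**Example 2 (Flat Sheets)** *Quantize $k$ coordinates of $X$. Give each codepoint its own cube in latent space, and map the other $D$ coordinates linearly into that cube. The decoder then parameterizes a stack of parallel $D$-planes.*

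Our main result bounds the loss of every code.

**Theorem 1 (Cost of a Bottleneck)** *There is an absolute constant $c_0>0$ with the following property. Put*

$$\delta(d,D)=\max\Big\{c_0,\ \log\frac{k}{\sqrt d}-6\Big\}.$$

*If $X$ has a density bounded by $1/v$, then for every $\sigma>0$ and every code with $0<R<\infty$,*

$$I(X;Y)\ge\log v-\frac d2\log\frac{2\pi eR}{d}+\delta(d,D). \tag{2}$$

For the usual latent space $[0,1]^D$ this gives a two-sided statement.

**Theorem 2 (Optimal Robust Manifolds)** *Let $X$ be uniform on a compact set of volume $v>0$. Let $R^*(\sigma)$ be the infimum of (1) over codes whose encoder takes values in $[0,1]^D$, and define $\Delta(\sigma)$ by*

$$R^*(\sigma)=\frac d{2\pi e}\,v^{2/d}\,(2\pi e\sigma^2)^{D/d}\,e^{2\Delta(\sigma)/d}.$$

*Then*

$$\delta(d,D)\le\liminf_{\sigma\to0}\Delta(\sigma)\le\limsup_{\sigma\to0}\Delta(\sigma)\le\frac k2\log(2\pi eG_k)\le\frac12\log k+1 .$$

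Shannon's bound gives only $\liminf\Delta\ge0$. Theorem 2 determines the limiting loss in three regimes.

| Regime | Optimal loss |
|---|---|
| $D\le\alpha d$, with $\alpha<1$ fixed | $\frac12\log d+O_\alpha(1)$ |
| $k\ge d^{1/2+\beta}$, with $\beta>0$ fixed | $\Theta_\beta(\log k)$ |
| $k$ bounded, $d$ arbitrary | $\Theta(1)$ |

The bounds do not match when $k\to\infty$ with $k\le d^{1/2+o(1)}$.

## 3. A Smoothed Coding Cost

### 3.1 Preliminaries

Write $\gamma_n$ for the standard Gaussian density on $\mathbb R^n$. A *model* is a probability density $\nu$ on $\mathbb R^D$ together with a measurable decoder $f$. It defines the densities

$$Q(x,y)=\nu(y)\,\gamma_d(x-f(y)),\qquad q(x)=\int Q(x,y)\,dy .$$

We measure the cost of encoding $x$ by $z$ through a Hellinger affinity:

$$F(x,z)=-2\log\int\sqrt{Q(x,y)\,\gamma_D(y-z)}\,dy,\qquad F(x)=\min_zF(x,z),\qquad a(x)=e^{-F(x)}.$$

Since $\sqrt\nu\in L_2$, the function $F(x,z)$ is smooth whatever $f$ is, and it tends to infinity with $\|z\|$. Fix a measurable minimizer $z(x)$. By Jensen's inequality, for every $z$,

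$$F(x)\le\mathbb E\log\frac{\gamma_D(\xi)}{Q(x,z+\xi)} . \tag{3}$$

By Cauchy-Schwarz $a\le q$, so $\int a\le1$. We call $\int_Sa$ the *mass* of a set $S$.

Let $\rho_x$ be the probability density in $y$ proportional to $\sqrt{Q(x,y)\gamma_D(y-z(x))}$, and put

$$U=x-f(y),\qquad V=y-z(x),\qquad w(x)=\mathbb E_{\rho_x}U .$$

Both $U$ and $V$ have all moments under $\rho_x$. Denote their covariance blocks by $\Sigma_{UU},\Sigma_{UV},\Sigma_{VV}$. Differentiation at $(x,z(x))$ gives

$$F_x=w,\qquad F_z=-\mathbb E_{\rho_x}V=0,$$

$$F_{xx}=I-\tfrac12\Sigma_{UU},\qquad F_{xz}=\tfrac12\Sigma_{UV},\qquad F_{zz}=I-\tfrac12\Sigma_{VV}. \tag{4}$$

The same computation shows $F_{xx}\preceq I$ at every $(x,z)$. Hence for all $x,u\in\mathbb R^d$,

$$F(x+u)\le F(x+u,z(x))\le F(x)+\langle w(x),u\rangle+\tfrac12\|u\|^2. \tag{5}$$

Finally, let $\psi_x(y)=\rho_x(y)/\gamma_D(y-z(x))$. Then

$$a(x)\,\psi_x(y)^2=\frac{Q(x,y)}{\gamma_D(y-z(x))}. \tag{6}$$

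Under $N(z(x),I)$, the function $\psi_x$ therefore has mean $1$ and second moment $q(x)/a(x)$.

### 3.2 Two Noisy Copies of a Codeword

Let $0\le c<1$. Draw $y_1,y_2$ jointly Gaussian, each with law $N(z(x),I)$ and with cross-covariance $cI$. Let $U_i,V_i$ be the corresponding vectors, and define

$$\Gamma_{ij}=\langle U_i,U_j\rangle-\langle V_i,V_j\rangle,\qquad
M_c(x)=\mathbb E\Big[\psi_x(y_1)\psi_x(y_2)\exp\frac{c(\Gamma_{11}+\Gamma_{22})-2\Gamma_{12}}{4(1+c)}\Big].$$

The next bound involves the dimensions only through their difference.

**Proposition 3 (Two-Copy Inequality)** *For every model,*

$$\int a(x)M_c(x)\,dx\le\Big(\frac{1+c}2\Big)^{k/2}.$$

**Proof** By (6),

$$a(x)\psi_x(y_1)\psi_x(y_2)=(2\pi)^{-k/2}\sqrt{\nu(y_1)\nu(y_2)}\;e^{-(\Gamma_{11}+\Gamma_{22})/4}.$$

Adding this exponent to the one in $M_c$ gives

$$-\frac{\|U_1+U_2\|^2-\|V_1+V_2\|^2}{4(1+c)}.$$

The density of $(y_1,y_2)$ is

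$$(2\pi)^{-D}(1-c^2)^{-D/2}\exp\Big(-\frac{\|V_1+V_2\|^2}{4(1+c)}-\frac{\|y_1-y_2\|^2}{4(1-c)}\Big).$$

The terms in $V_1+V_2$ cancel, and with them all dependence on $z(x)$. Thus $\int aM_c$ equals

$$\frac{(1-c^2)^{-D/2}}{(2\pi)^{(d+D)/2}}\iiint\sqrt{\nu(y_1)\nu(y_2)}\,\exp\Big(-\frac{\|2x-f(y_1)-f(y_2)\|^2}{4(1+c)}-\frac{\|y_1-y_2\|^2}{4(1-c)}\Big)dx\,dy_1dy_2 .$$

The integral over $x$ is $(\pi(1+c))^{d/2}$. Bounding the geometric mean of $\nu(y_1),\nu(y_2)$ by the arithmetic mean, the remaining integral is at most $(4\pi(1-c))^{D/2}$. Multiplying the constants proves the claim. ■

For $c=0$ we have $M_0=\mathbb E_{\rho_x\otimes\rho_x}e^{-\Gamma_{12}/2}$. Since $\mathbb E_{\rho_x}V=0$, Jensen's inequality gives

$$M_0(x)\ge\mathbb E_{\rho_x}e^{-\langle w(x),U\rangle/2}\ge e^{-\|w(x)\|^2/2}. \tag{7}$$

A bottleneck thus forces the cost to have slope at least of order $\sqrt k$ on much of the mass.

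## 4. Anti-Concentration Bounds

A code with small loss for uniform data would need $a$ to be nearly constant on a set carrying most of the mass. We show that the slope in (7) prevents this.

### 4.1 Large Codimension

**Proposition 4 (Mass of a Shell)** *For every model and every $\tau$, the set $S=\{\tau-1<F\le\tau\}$ has mass at most $42\sqrt d/k$.*

**Proof** Put $\lambda=k/(6\sqrt d)$. We may assume $\lambda\ge1$, since otherwise the bound exceeds $1$. Call a pair $(x,y)$ *steep* if $\langle w(x),U\rangle\ge k/3$. By (7), Proposition 3 and Markov's inequality,

$$\int a(x)\,\rho_x(\text{not steep})\,dx\le e^{k/6}2^{-k/2}\le e^{-k/6}.$$

By Cauchy-Schwarz, $a(x)\rho_x(\text{steep})^2\le\int_{\text{steep}}Q(x,y)\,dy$. Since $1\le s^2+2(1-s)$ for all $s$,

$$\int_Sa\le2e^{-k/6}+Q\{(x,y)\text{ steep},\ x\in S\}. \tag{8}$$

Under $Q$ we have $x=f(y)+r\theta$. Here $\theta$ is a uniform unit vector, and $r$ has the $\chi_d$ law and is independent of $(y,\theta)$. By Chebyshev's inequality, $r>2\sqrt d$ has probability at most $1/d$.

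Fix $y$ and $\theta$. Suppose that two radii $r-s<r\le2\sqrt d$, with $s\le1$, both belong to the event in (8). At the outer point $\langle w,\theta\rangle\ge\lambda$. Applying (5) there with $u=-s\theta$ gives $\lambda s-s^2/2\le1$, so $s\le2/\lambda$.

Within each unit interval, the admissible radii below $2\sqrt d$ therefore have measure at most $2/\lambda$. The $\chi_d$ density is unimodal and bounded by $1$, so its maxima over consecutive unit intervals sum to at most $3$. Altogether

$$\int_Sa\le2e^{-k/6}+\frac1d+\frac6\lambda\le\frac{42\sqrt d}k.\qquad■$$

### 4.2 Arbitrary Codimension

For $k\ll\sqrt d$ the slope along rays is too small to be useful. We move along $w$ itself instead.

**Proposition 5 (No Flat Cost)** *There is an absolute constant $\varepsilon_0>0$ such that, for all $D<d$, every model and every $\tau$, the set $\{|F-\tau|\le\varepsilon_0\}$ has mass at most $1-\varepsilon_0$.*

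Suppose this is false. Then there is a sequence of models and levels $\tau$, in arbitrary dimensions, for which $\{|F-\tau|\le\varepsilon\}$ has mass above $1-\varepsilon$, with $\varepsilon\to0$. Here and in Appendix A, $o(1)$ refers to this sequence and is uniform in the points considered. Constants in $O(\cdot)$ are absolute, and all statements are meant for small enough $\varepsilon$. Define

$$S_0=\{|F-\tau|\le\varepsilon,\ q\le(1+\sqrt\varepsilon)a\},\qquad
S=S_0\cap\{M_0\le\tfrac54\,2^{-k/2},\ M_{1/2}\le20\}.$$

Since $\int(q-a)\le\varepsilon$, the set $S_0$ has mass at least $1-\varepsilon-\sqrt\varepsilon$. By Proposition 3 and Markov's inequality, $S$ has mass at least $1-\frac45-\frac1{20}-o(1)\ge\frac1{10}$. With $B=\{F\le\tau+1\}\setminus S_0$, it follows that

$$\operatorname{vol}(S)\ge e^\tau/11,\qquad\operatorname{vol}(B)=o(e^\tau). \tag{9}$$

Put $\kappa(x)=\|w(x)\|^2$. On $S$, (7) gives

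$$\kappa\ge k\log2-2\log\tfrac54\ge k/5 . \tag{10}$$

We need two estimates, proved in Appendix A. Write $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm.

**Proposition 6 (Curvature)** *There is an absolute constant $K\ge5$ such that, at every $x\in S$,*

$$\|\Sigma_{VV}-I\|_{\rm HS}=o(1),\qquad\Sigma_{UU}\preceq K\kappa I,\qquad\|H\|_{\rm HS}\le K\kappa,$$

*where $H=F_{xx}-F_{xz}F_{zz}^{-1}F_{zx}$.*

**Proposition 7 (Nearby Points)** *Let $x_1\in S$ and $x_2=x_1+u\in S_0$, with $\kappa(x_1)\|u\|^2\le1/100$. Then both $\|z(x_2)-z(x_1)\|^2$ and $|\langle w(x_1),u\rangle|$ are at most $K\kappa(x_1)\|u\|^2+o(1)$.*

**Proof of Proposition 5** We map $S$ into $B$ with bounded multiplicity and with Jacobian bounded below, which contradicts (9). Fix $\eta=1/(100K)$. Split $S$ into classes $\{2^j\le\kappa<2^{j+1}\}$, and on class $j$ put $t=\eta2^{-j}$. Then $\eta\le t\kappa\le2\eta$, and $t<1$ by (10).

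*Jacobian.* On $S$ the matrix $F_{zz}$ is invertible. By the implicit function theorem, $S$ splits into countably many measurable pieces, on each of which $z(x)$ agrees with a smooth solution of $F_z=0$. On each piece, $w$ agrees with a smooth map whose derivative is the symmetric matrix $H$. As $\|tH\|_{\rm HS}\le1/50$,

$$\det(I+tH)\det(I-tH)=\det(I-t^2H^2)\ge1-\|tH\|_{\rm HS}^2\ge\tfrac14 .$$

So at each $x$ we can choose a sign, measurably, with $\det(I\pm tH)\ge\frac12$. Define $\Phi(x)=x\pm tw(x)$ with that sign.

*Range.* By (5), $F(\Phi(x))\le\tau+1$. For $u=\pm tw$ we have $|\langle w,u\rangle|\ge\eta$ and $\kappa\|u\|^2\le4\eta^2$. Proposition 7 therefore excludes $\Phi(x)\in S_0$. Hence $\Phi(S)\subset B$.

*Distant classes.* Suppose $\Phi(x_1)=\Phi(x_2)$. Write $u=x_2-x_1$, $w_i=w(x_i)$ and $\kappa_i=\kappa(x_i)$. If the class of $x_2$ exceeds that of $x_1$ by $7$ or more, then $\kappa_2\ge64\kappa_1$. Consequently $\sqrt{\kappa_1}\,\|\Phi(x_2)-x_2\|\le\eta/4$. This gives $|\langle w_1,u\rangle|\ge3\eta/4$ and $\kappa_1\|u\|^2\le6\eta^2$, contradicting Proposition 7.

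The preimages of a point thus involve at most $14$ combinations of class and sign. We show that $\Phi$ is injective on each combination.

*Same class, negative sign.* Here $u=t(w_2-w_1)$. Applying (5) at both points gives $\langle w_2-w_1,u\rangle\le\|u\|^2$. Since $t<1$, this forces $u=0$.

*Same class, positive sign.* Here $u=-t(w_2-w_1)$ and $\|w_2-w_1\|^2\le8\cdot2^j$. Write $\rho_i=\rho_{x_i}$ and put

$$\zeta=z(x_2)-z(x_1),\qquad\mu=\mathbb E_{\rho_2}f-\mathbb E_{\rho_1}f=-(1+t)(w_2-w_1).$$

Up to a constant, $\log(\rho_2/\rho_1)$ equals $\frac12\langle u,f(y)\rangle+\frac12\langle\zeta,y\rangle$. Also $\mathbb E_{\rho_i}y=z(x_i)$. Hence

$$J:=\int(\rho_2-\rho_1)\log\frac{\rho_2}{\rho_1}=\tfrac12\langle u,\mu\rangle+\tfrac12\|\zeta\|^2. \tag{11}$$

We have $\langle u,\mu\rangle\le16\eta$ and $\kappa_1\|u\|^2\le16\eta^2$. By Proposition 7 it follows that $J\le\frac12$.

Consider a scalar function with variance at most $s^2$ under both $\rho_i$, whose two means differ by $b$. Center it at the midpoint of these means. Cauchy-Schwarz and the inequality $J\ge2\int(\rho_2-\rho_1)^2/(\rho_1+\rho_2)$ give

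$$b^2\le\frac J2\Big(2s^2+\frac{b^2}2\Big),\qquad\text{so}\qquad b^2\le\frac87Js^2.$$

Apply this to unit linear functionals of $y$ and of $f(y)$. With Proposition 6 we obtain $\|\zeta\|^2\le1.2J$ and

$$\langle u,\mu\rangle\le t\|\mu\|^2\le2.4K\eta J=0.024J .$$

Now (11) gives $2J\le1.224J$, so $J=0$. Hence $\mu=0$ and $u=0$.

By the area formula, $14\operatorname{vol}(B)\ge\frac12\operatorname{vol}(S)$. This contradicts (9). ■

## 5. Upper and Lower Bounds

### 5.1 Proof of Theorem 1

We first show that for every model, and every $X$ with density at most $1/v$,

$$\mathbb EF(X)\ge\log v+\delta(d,D). \tag{12}$$

Summing Proposition 4 over the shells below $\tau$ gives $\operatorname{vol}\{F\le\tau\}\le67e^\tau\sqrt d/k$. Therefore

$$\Pr\{F(X)\le\tau\}\le e^{\tau-\tau_0},\qquad\tau_0=\log\frac{vk}{67\sqrt d}.$$

Integrating, $\mathbb EF(X)\ge\tau_0-1\ge\log v+\log(k/\sqrt d)-6$.

For the constant bound put $W=F(X)-\log v$. Then $\mathbb Ee^{-W}\le\int a\le1$, so

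$$0\le\mathbb E(e^{-W}-1+W)\le\mathbb EW .$$

If no $c_0$ existed, there would be a sequence of instances with $\mathbb EW\to0$. Then $W\to0$ in probability, and $\mathbb E[e^{-W};|W|\le\varepsilon_0]\to1$. This expectation is at most the mass of $\{|F-\log v|\le\varepsilon_0\}$, contradicting Proposition 5. This proves (12).

Inequality (2) is invariant under rescaling of the data and of the latent space. We may thus assume $\sigma=1$ and $R=d$. Let $\nu$ be the density of $Y$, and use (3) with $z=g(X)$:

$$\mathbb EF(X)\le\mathbb E\log\frac{\gamma_D(\xi)}{\nu(Y)}+\frac d2\log2\pi+\frac R2=I(X;Y)+\frac d2\log(2\pi e).$$

Together with (12), this is (2). ■

### 5.2 Proof of Theorem 2

*Lower bound.* Compare each coordinate of $Y$ with the density proportional to $\exp(-\operatorname{dist}(y,[0,1])^2/\sigma)$. This bounds its entropy by $\log(1+\sqrt{\pi\sigma})+\sigma$. Hence $I(X;Y)\le-\frac D2\log(2\pi e\sigma^2)+o(1)$ as $\sigma\to0$, uniformly over codes. Now apply Theorem 1.

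*Upper bound.* We make Example 2 precise. Fix $\eta\in(0,1)$, and cover the support by $n$ grid cubes of side $b$ with $nb^d\le(1+\eta)v$. In each cube, quantize the last $k$ coordinates with an $N$-point quantizer that is optimal for the uniform law.

Divide $[0,1]^D$ into cubes of side $\ell=1/\lceil(nN)^{1/D}\rceil$. Allot one to each pair of data cube and codepoint. The encoder maps the first $D$ coordinates affinely onto the concentric cube of side $(1-\eta)\ell$. On each allotted cube the decoder inverts this map and appends the codepoint. Elsewhere it is constant.

Take $N$ proportional to $\sigma^{-kD/d}$. Then $\sigma/\ell$ is of order $\sigma^{D/d}$, so the noise leaves the allotted cube with probability smaller than any power of $\sigma$. The decoder is bounded, and hence

$$R\le(1+o(1))\Big[(1+\eta)\,k\,G_kb^2N^{-2/k}+(1-\eta)^{-2}D\,b^2\sigma^2(nN)^{2/D}\Big].$$

Choose the proportionality constant so that $G_kb^2N^{-2/k}$ and $b^2\sigma^2(nN)^{2/D}$ agree asymptotically. Multiplying the $k$th power of the first by the $D$th power of the second shows that their common value is $(G_k^k(nb^d)^2\sigma^{2D})^{1/d}$. Letting $\eta\to0$,

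$$R^*(\sigma)\le(1+o(1))\,d\,G_k^{k/d}v^{2/d}\sigma^{2D/d},$$

which is the claim. ■

### 5.3 General Densities

One cannot simply replace $\log v$ in (2) by the differential entropy $h(X)$, since a constant code attains Shannon's bound for standard Gaussian data. The replacement is valid at high resolution.

**Corollary 8 (High Resolution)** *Let $X$ have a density $p$ with $\mathbb E|\log p(X)|<\infty$. Along any sequence of codes with $0<R\to0$,*

$$\liminf\Big[I(X;Y)-h(X)+\frac d2\log\frac{2\pi eR}d\Big]\ge\delta(d,D).$$

**Proof** Fix $\eta>0$ and put $L=\lceil\eta^{-1}\log p(X)\rceil$. Its entropy $H(L)$ is finite because $\mathbb E|L|<\infty$. Given $L=l$, the density of $X$ is at most $e^{l\eta}/\Pr\{L=l\}$. Apply Theorem 1 conditionally and average, using concavity of the logarithm:

$$I(X;Y\mid L)+\frac d2\log\frac{2\pi eR}d\ge h(X)-H(L)-\eta+\delta(d,D).$$

Moreover $I(X;Y)\ge I(X;Y\mid L)+I(L;f(Y))$. Since $f(Y)\to X$ in probability, lower semicontinuity of mutual information gives $\liminf I(L;f(Y))\ge H(L)$. Let $\eta\to0$. ■

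For instance, sending a standard Gaussian vector over $D$ uses of a power-limited Gaussian channel requires

$$R\ge\big(e^{2\delta(d,D)/d}-o(1)\big)\,d\,(1+\mathrm{SNR})^{-D/d}\qquad\text{as }\mathrm{SNR}\to\infty.$$

## 6. Relations to Other Work

### 6.1 The Connection to Variational Autoencoders

Consider a variational autoencoder (Kingma and Welling, 2014) with any prior density, decoder $N(f(y),s^2I)$ and encoder $N(g(x),\Sigma)$, where $\Sigma\succ0$ does not depend on $x$. After linear changes of variables, the right side of (3) with $z=g(x)$ is its negative evidence lower bound (ELBO). For data uniform on a set of volume $v$, (12) gives

$$\mathbb E\,\mathrm{ELBO}(X)\le-h(X)-\delta(d,D).$$

No choice of networks or prior closes this gap. By contrast, Dai and Wipf (2019) show that Gaussian autoencoders can approach the optimal likelihood when the latent dimension is at least that of the data. They allow input-dependent covariances, which our bound does not cover.

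### 6.2 Analog Source-Channel Coding

Dimension-reducing analog codes go back to Shannon (1949). They have been designed and analyzed by Floor and Ramstad (2009) and Akyol et al. (2014), among others. Example 2 is a standard hybrid digital-analog construction (cf. Mittal and Phamdo, 2002). Our contribution is the converse.

The closest earlier converses that we know of use the generalized data processing inequality of Ziv and Zakai (1973); see Ingber et al. (2008), Leibowitz and Zamir (2008), and Tridenski et al. (2015). Our own evaluation of the Rényi version at high resolution, which none of the proofs use, gives a loss of about $\frac12(\log(d/D)-1+D/d)$. This is bounded at a fixed ratio, where the true loss is $\frac12\log d+O(1)$. For $D=d-1$ it tends to zero, where the true loss does not.

Kochman et al. (2019) study convergence to Shannon's limit on a fixed binary channel under bandwidth expansion. Their argument, following Reznic et al. (2006), tests one code at two noise levels. Proposition 3 has a similar motivation, since two copies of a codeword form a better channel. It is also reminiscent of the doubling argument of Geng and Nair (2014).

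## 7. Conclusion

We bounded the robust quantization error without any regularity assumption on the code. At a fixed compression ratio, flat sheets are optimal among all codes up to a bounded number of nats. This gives rigorous support to the view that latent noise favours smooth manifolds. We also showed that the cost of a single missing latent dimension stays bounded away from zero as the dimension grows.

Three questions remain. We do not know whether the loss is of order $\log k$ throughout the range $1\ll k\le d^{1/2+o(1)}$. We have not computed $c_0$, for which the natural candidate is the loss $\frac12\log(\pi e/6)$ of flat sheets in codimension one. Finally, it would be useful to treat encoders whose noise covariance depends on the input.

## Appendix A. Proofs

### A.1 Proof of Proposition 6

We use the transport inequality of Talagrand (1996): for every probability law $\rho$ on $\mathbb R^D$ with $\mathrm{KL}(\rho\,\|\,\gamma_D)<\infty$, there is a map $T$ with $T(\xi)\sim\rho$ and $\mathbb E\|T(\xi)-\xi\|^2\le2\,\mathrm{KL}(\rho\,\|\,\gamma_D)$.

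Fix $x\in S$, and let $\rho$ be the law of $V$ under $\rho_x$. By (6) and Jensen's inequality, $\mathrm{KL}(\rho\,\|\,\gamma_D)\le\log(q/a)=o(1)$. We may therefore regard $V$ and $U$ as functions of a standard Gaussian $\xi$:

$$V=T(\xi)=\xi+\theta,\qquad U=w+A\xi+n .$$

Here $\mathbb E\theta=0$ and $\mathbb E\|\theta\|^2=o(1)$. The matrix $A$ is $d\times D$, and $n$ is orthogonal in $L_2(\gamma_D)$ to all affine functions. By (10), constants are $O(\kappa)$.

*The nonlinear part.* Let $\xi_1,\xi_2$ be standard Gaussian with cross-covariance $\frac12I$. For a vector-valued function $P$ with Hermite components $P_j$ of degree $j$, put

$$\mathcal E(P)=\tfrac12\mathbb E\|P\|^2-\mathbb E\langle P(\xi_1),P(\xi_2)\rangle=\sum_{j\ge0}\big(\tfrac12-2^{-j}\big)\mathbb E\|P_j\|^2 .$$

Then

$$\mathcal E(U)\ge\tfrac14\mathbb E\|n\|^2-\tfrac12\kappa,\qquad 0\le\mathcal E(V)\le\tfrac12\mathbb E\|\theta\|^2=o(1).$$

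Let $I_0=I(\xi_1;\xi_2)=\frac D2\log\frac43$. The logarithm of the density of $(\xi_1,\xi_2)$ relative to $\gamma_D\otimes\gamma_D$, evaluated at $(V_1,V_2)$, is

$$\ell=I_0-\tfrac23\Big[\tfrac14(\|V_1\|^2+\|V_2\|^2)-\langle V_1,V_2\rangle\Big].$$

Consequently

$$M_{1/2}=\mathbb E_{\rho\otimes\rho}\exp\Big(\ell+\tfrac13\Big[\tfrac14(\Gamma_{11}+\Gamma_{22})-\Gamma_{12}\Big]\Big).$$

Let $\Pi$ be the law of $(T(\xi_1),T(\xi_2))$. Under $\Pi$ the exponent has mean $I_0+\frac13\mathcal E(U)-\mathcal E(V)$. By data processing, $\mathrm{KL}(\Pi\,\|\,\rho\otimes\rho)\le I_0$. The Gibbs variational inequality now gives

$$\log20\ge\log M_{1/2}\ge\tfrac13\mathcal E(U)-\mathcal E(V).$$

It follows that $\mathbb E\|n\|^2=O(\kappa)$.

*The linear part.* Now let $\xi_1,\xi_2$ be independent. Then $\mathbb E\Gamma_{12}=\kappa$ and $\mathbb Ee^{-\Gamma_{12}/2}=M_0\le1$. The negative part of $\Gamma_{12}$ thus has mean at most $2$, and $\mathbb E|\Gamma_{12}|\le\kappa+4$.

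Put $C=A^\top A-I_D$ and $e=w+n$, so that $\mathbb E\|e\|^2=O(\kappa)$. With subscripts denoting evaluation at $\xi_1$ and $\xi_2$,

$$\Gamma_{12}-\xi_1^\top C\xi_2=\langle A\xi_1,e_2\rangle+\langle e_1,A\xi_2\rangle+\langle e_1,e_2\rangle-\langle\xi_1,\theta_2\rangle-\langle\theta_1,\xi_2\rangle-\langle\theta_1,\theta_2\rangle .$$

By independence, the right side has $L_2$ norm $O(\|A\|_{\rm op}\sqrt\kappa+\kappa)$. The $L_1$ and $L_2$ norms of a Gaussian bilinear form are comparable up to an absolute constant, so $\|C\|_{\rm HS}=O(\mathbb E|\xi_1^\top C\xi_2|)$. Also $\|A\|_{\rm op}^2\le1+\|C\|_{\rm HS}$. Therefore

$$\|C\|_{\rm HS}=O\Big(\kappa+\sqrt{\kappa\|C\|_{\rm HS}}\Big).$$

Hence $\|C\|_{\rm HS}=O(\kappa)$ and $\|A\|_{\rm op}=O(\sqrt\kappa)$. By (10), also

$$\|AA^\top-I_d\|_{\rm HS}^2=\|C\|_{\rm HS}^2+k=O(\kappa^2).$$

*The covariances.* Bessel's inequality gives $\|\mathbb E\,\xi\theta^\top\|_{\rm HS}^2\le\mathbb E\|\theta\|^2=o(1)$. With all errors measured in Hilbert-Schmidt norm,

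$$\Sigma_{VV}=I+o(1),\qquad\Sigma_{UU}=AA^\top+\mathbb E\,nn^\top=I+O(\kappa),$$

$$\Sigma_{UV}=A+A\,\mathbb E\,\xi\theta^\top+\mathbb E\,n\theta^\top=A+O(\sqrt\kappa).$$

This proves the first two claims. By (4), $F_{zz}^{-1}=2I+o(1)$. Using $\|A\|_{\rm op}=O(\sqrt\kappa)$ once more,

$$H=I-\tfrac12\Sigma_{UU}-\tfrac14\Sigma_{UV}F_{zz}^{-1}\Sigma_{UV}^\top=\tfrac12(I-AA^\top)+O(\kappa)=O(\kappa).\qquad■$$

### A.2 Proof of Proposition 7

Write $z_i=z(x_i)$ and $\zeta=z_2-z_1$, and let $\varphi_i$ be the density of $N(z_i,I)$. The quantities $U,V,w,\kappa$ refer to $x_1$. The hypothesis and (10) give $|\langle w,u\rangle|\le\frac1{10}$ and $\|u\|^2\le\frac1{20}$. By (5) and the definition of $S_0$,

$$e^{-F(x_2,z_1)}\ge e^{-1/8}a(x_1)=(e^{-1/8}+o(1))\,q(x_2).$$

Consider the unit vector $\sqrt{Q(x_2,\cdot)/q(x_2)}$ in $L_2$. Its inner product with $\sqrt{\varphi_1}$ is at least $0.93$. Its distance from $\sqrt{\varphi_2}$ is $o(1)$, because $x_2\in S_0$. Since $\int\sqrt{\varphi_1\varphi_2}=e^{-\|\zeta\|^2/8}$, we conclude that $\|\zeta\|\le1$.

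By (6), $\psi_{x_i}-1$ has norm $o(1)$ in $L_2(\varphi_i)$. In particular, $\rho_{x_1}$ and $\varphi_1$ are $o(1)$ apart in total variation. As $\int\varphi_1^2/\varphi_2=e^{\|\zeta\|^2}\le e$, events of vanishing $\varphi_2$-probability also have vanishing $\varphi_1$-probability. Thus both $\psi_{x_1}$ and $\psi_{x_2}$ tend to $1$ in $\rho_{x_1}$-probability.

Divide (6) at $x_1$ by (6) at $x_2$, take logarithms, and use $a(x_1)/a(x_2)\to1$. This shows that

$$\langle u,U\rangle+\langle\zeta,V\rangle+\tfrac12\big(\|u\|^2-\|\zeta\|^2\big)\longrightarrow0 \tag{13}$$

in $\rho_{x_1}$-probability. By Proposition 6 this variable is bounded in $L_2(\rho_{x_1})$, so its mean also tends to zero:

$$\langle w,u\rangle=\tfrac12\big(\|\zeta\|^2-\|u\|^2\big)+o(1). \tag{14}$$

Subtracting the mean from (13), $\langle u,U-w\rangle+\langle\zeta,V\rangle$ tends to zero in probability. The law of $\langle\zeta,V\rangle$ is within $o(1)$ of $N(0,\|\zeta\|^2)$ in total variation. Second moments are lower semicontinuous under convergence in law, and therefore

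$$\|\zeta\|^2\le u^\top\Sigma_{UU}u+o(1)\le K\kappa\|u\|^2+o(1).$$

Finally $\|u\|^2\le5\kappa\|u\|^2\le K\kappa\|u\|^2$, so (14) gives the bound on $|\langle w,u\rangle|$. The argument applies to any choice of $x_1,x_2$ in each model of the sequence. The error terms are therefore uniform. ■
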